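# The Price of Not Knowing the Kernel for General Translation-Invariant Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential two-sample test that hedges over $K$ kernels pays at most order $\log K$ for its ignorance, but the true price depends on the geometry of the family and can be far smaller. We determine it, up to a logarithmic factor, for every precompact family of translation-invariant kernels on a compact group. The answer is the best prior-mass bound, provided the prior may charge kernels outside the family. One anytime-valid mixture of bets attains this bound at all sample sizes $n$. No test, sequential or not, improves on it by more than a factor $O(\log n)$ on abelian groups, or $O(\log^{3/2}n)$ on general groups. The abelian factor is sharp up to $\log\log n$. The proof rests on a dimension-free inequality for the overlap of two independent positive semidefinite sub-Gaussian matrices. The same inequality determines, up to a factor $O(\sqrt{\log n})$ in amplitude, the Gaussian detection threshold of every compact sign-symmetric set and every compact set of nonnegative signals.

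## 1. Introduction

A test based on the maximum mean discrepancy (MMD; Gretton et al., 2012) sees only the differences that its kernel emphasizes. In practice one specifies a family of kernels and asks to detect any pair of distributions that some member separates. The basic question is how much data this takes.

Sreedhar & Li (2026) study it by averaging the betting tests of Shekhar & Ramdas (2024) under a prior on the family. Their stopping-time bound charges the logarithm of the inverse prior mass of the good kernels, and they use band-pass families to argue that a charge of $\log K$ is necessary. This leaves the price of a given family undetermined. Its members may overlap enough for one broader kernel to replace exponentially many of them. A test might also pool evidence that is too weak to register in any single kernel.

**One kernel at a time is nearly enough.** We show that, for translation-invariant families, the first saving is essentially the only one. Let $\Gamma_n$ be the best bound obtainable by placing a prior on invariant kernels and requiring individual kernels to pay for their prior mass (Definition 3.1). Let $\varepsilon_n$ be the smallest best-in-family MMD that any valid test detects reliably by time $n$. Then

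$$
\frac{c\,\Gamma_n}{n\log^{\beta}n}\;\le\;\varepsilon_n^2\;\le\;\frac{C\,\Gamma_n}{n},
\qquad
\beta=\begin{cases}1&\text{on abelian groups,}\\ 3/2&\text{on general compact groups.}\end{cases}
\tag{1}
$$

The constants depend only on a bound on the densities. They do not depend on the group, its dimension, or the family. The statement is a testing analogue of the fractional Kahn–Kalai theorem (Frankston et al., 2021): a first-moment calculation locates the threshold up to a logarithm.

**Contributions.**

- **Construction and rate** (Theorems 3.3 and 3.4). A single test martingale attains the upper bound in (1) for all $n$.
- **A lower bound for every family** (Theorem 4.5). It applies to all tests and assumes no smoothness, convexity or parametrization of the family.
- **Meta-theorem** (Theorem 4.6). Aggregated chi-square tests are nearly optimal for every sign-symmetric Gaussian detection problem. Aggregated linear tests are nearly optimal for every nonnegative one, including all the combinatorial testing problems of Addario-Berry et al. (2010).
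- **Sharpness** (Theorem 5.1). For some families, a nonlinear witness beats every prior-mass bound by a factor of order $\log n/\log\log n$.

## 2. Preliminaries

**Testing setup.** Let $\mathcal X$ be a compact metrizable group, such as a torus, a Boolean cube, a permutation group or a rotation group. Inner products and norms of functions refer to Haar probability measure. We observe i.i.d. pairs $(X_t,Y_t)\sim P\otimes Q$. A level-$\alpha$ test is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ whenever $P=Q$.

Power statements concern densities $p,q\le B$, where $B\ge2$. Their difference $f=p-q$ lies in $H$, the space of real mean-zero $L^2$ functions. Throughout, $n\ge3$, $\ell=\log n$ and $\alpha\le1/10$. Unsubscripted constants $c,C$ are universal, except in (1).

**Invariant kernels.** An invariant kernel is a continuous real positive semidefinite (PSD) kernel with $k(zx,zy)=k(x,y)$. We identify it with its integral operator $A$, so that $\mathrm{MMD}_A^2(P,Q)=\langle f,Af\rangle$. For a family $\mathcal K$ of such kernels, the best-in-family divergence is the seminorm

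$$D(f)=\sup_{A\in\mathcal K}\langle f,Af\rangle^{1/2}.$$

We assume that $D$ is not identically zero on $H$ and that $\mathcal K$ is precompact in operator norm. This covers finite families, bounded families on finite groups, and the normalized periodic Gaussian kernels of all bandwidths.

**Fourier form.** Let $\varphi_j$ be the irreducible unitary representations of $\mathcal X$, with dimensions $d_j$. The Peter–Weyl expansion is

$$\theta(x)=\sum_j\sqrt{d_j}\operatorname{tr}(\theta_j\varphi_j(x)),\qquad \theta_j\in\mathbb C^{d_j\times d_j},\qquad\|\theta\|^2=\sum_j\|\theta_j\|_F^2 .$$

Operators commuting with left translations are the *block operators* $\theta_j\mapsto A_j\theta_j$. They satisfy

$$
\langle\theta,A\theta\rangle=\sum_j\operatorname{tr}(A_j\theta_j\theta_j^*),\qquad
\|A\|_{\rm HS}^2=\sum_jd_j\|A_j\|_F^2,\qquad
\|A\|_{\rm op}=\sup_j\|A_j\|_{\rm op}.
$$

On abelian groups every $d_j$ equals one. A *band* is a finite set of nontrivial representations closed under complex conjugation.

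**Goal.** Let $\varepsilon_n$ be the infimum of $\varepsilon$ for which some level-$\alpha$ test has $\mathbb P(\tau\le n)\ge3/4$ whenever $p,q\le B$ and $D(p-q)\ge\varepsilon$. We want to determine $\varepsilon_n$ from $\mathcal K$.

## 3. Aggregated Anytime-Valid Test

For a nonzero invariant kernel $A$, put

$$T(A,x)=\sqrt x\,\|A\|_{\rm HS}+x\,\|A\|_{\rm op}.$$

This is the scale of a deviation of probability $e^{-x}$ for a Gaussian quadratic form. The *score* $s_A(\theta)$ is the solution $x\ge0$ of $T(A,x)=\langle\theta,A\theta\rangle$. Up to constants, $s_A(\sqrt n f)$ measures the log-evidence that $A$ collects from $n$ pairs.

**Definition 3.1 (Prior-mass price).** A *prior* is a finitely supported probability measure on nonzero invariant kernels, which need not belong to $\mathcal K$. It *catches* $\theta$ at level $L\ge1$ if

$$\pi\{A:s_A(\theta)\ge x\}\ge e^{-x}\quad\text{for some }x\ge L.$$

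Define

$$
\Gamma_n(L)=\inf_\pi\ \sup\big\{D^2(\theta):\ \theta\in H,\ \|\theta\|^2\le n,\ \pi\text{ does not catch }\theta\text{ at level }L\big\}.
$$

We use this definition for all $n\ge1$, and write $L_n=\log\big(\log_2^2(2n)/\alpha\big)$ and $\Gamma_n=\Gamma_n(L_n)$.

The quantity $\Gamma_n(L)$ is nondecreasing in both arguments. Since $s_A(\theta)\le\|\theta\|^2$, no vector of norm less than one is caught. Hence

$$D^2(\theta)\le\Gamma_n(L)\,\|\theta\|^2\qquad(\theta\in H).\tag{2}$$

### 3.1. Construction and anytime validity

Fix a kernel $A$ and integers $N,u\ge1$. From the first $N$ pairs, form the witness

$$g=\frac1N\sum_{t\le N}\big(k_A(X_t,\cdot)-k_A(Y_t,\cdot)\big).$$

The wealth $W^{A,N,u}$ starts at one and changes only at times $N<t\le2N$, when it is multiplied by

$$1+\tanh\Big(\sqrt{u/N}\;\frac{g(X_t)-g(Y_t)}{\|g\|}\Big).\tag{3}$$

If $g=0$, no bet is made.

**Definition 3.2 (Mixture of bets).** For $N=2^i$, choose a prior $\pi_i$ whose value in Definition 3.1 is at most $2\Gamma_N(L_{2N})$. Set

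$$
W_t=\sum_{i\ge0}\sum_{u\ge1}\frac{2^{-u}}{(i+1)(i+2)}\int W_t^{A,2^i,u}\,d\pi_i(A),
\qquad \tau_\alpha=\inf\{t:W_t\ge1/\alpha\}.
$$

**Theorem 3.3 (Anytime validity).** Whenever $P=Q$, the process $W$ is a nonnegative martingale with $W_0=1$, and $\tau_\alpha$ has level $\alpha$.

*Proof.* Given the past, the argument of $\tanh$ in (3) is symmetric. Each component is therefore a nonnegative martingale, and the mixture weights sum to one. Apply Ville's inequality. ∎

### 3.2. Stopping-time bound

**Theorem 3.4 (Stopping-time bound).** There is a constant $C_B$, depending only on $B$, such that for all $n$ and all $p,q\le B$,

$$nD^2(p-q)\ge C_B\Gamma_n\quad\Longrightarrow\quad\mathbb P(\tau_\alpha\le n)\ge4/5.$$

The proof is in Appendix A.1.

**Concrete priors.** For $K$ kernels with $k(x,x)\le1$, the uniform prior gives $\Gamma_n(L)\le2\max(L,\log K)$. This is the form of the bound in Sreedhar & Li (2026).

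Kernels outside the family can give polynomially better bounds. Arrange $M^2$ nontrivial characters of a Boolean cube in a square. For each choice of $M^{1/4}$ rows and $M^{3/4}$ columns, take the kernel with eigenvalue $1/M$ on that subgrid. At fixed $L$, compare three priors.

| Prior | Resulting bound on $\Gamma_n(L)$ |
|---|---|
| One flat kernel on the whole square | $O(1)$ |
| Uniform on the family | $O(M^{-1/8}\sqrt{\log M})$ |
| Uniform on flat kernels covering $M^{1/4}$ entire rows | $O(M^{-1/4}\sqrt{\log M})$ |

Each entry is $T(A,x)$ for a dominating kernel $A$ with eigenvalue $1/M$, where $x$ is the larger of $L$ and the logarithm of the prior's support size. The third prior guesses part of the signal and averages over the rest. We next show that the best such choice is nearly optimal for every family.

## 4. Lower Bound

### 4.1. Construction

If no prior catches all the alternatives, then some random alternative is rarely visible to any one kernel.

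**Definition 4.1 (Spread signal).** A random function $\theta$ supported on a fixed band is *$L$-spread* if, for every PSD block operator $A$ on that band,

$$\mathbb P\big(\langle\theta,A\theta\rangle>T(A,L+y)\big)\le e^{-y}\qquad(y\ge0).\tag{4}$$

**Lemma 4.2 (Duality).** For every $L\ge1$ there is a real $L$-spread $\theta$ that always satisfies $\|\theta\|^2\le n$ and $D^2(\theta)\ge\Gamma_n(L)/6$.

We then randomize its phases. Let $\widetilde\theta_j=\theta_jU_j$, where the $U_j$ are independent Haar unitary matrices. This leaves $\langle\theta,A\theta\rangle$ unchanged for every block operator $A$.

Condition (4) concerns one kernel at a time. To defeat all tests, we must control the overlap of two independent signals. The following inequality makes that passage. Primes denote independent copies.

**Lemma 4.3 (Positive overlaps).** Let $L\ge1$, and let $\Sigma$ be a random PSD matrix of any finite size with $\operatorname{tr}\Sigma\le n$. Suppose that, for every Hermitian $Z$ with $\|Z\|_F\le1$,

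$$\mathbb P\big(\operatorname{tr}(Z\Sigma)>\sqrt{L+y}\big)\le e^{-y}\qquad(y\ge0).\tag{5}$$

Then

$$\mathbb E\exp\big(t\operatorname{tr}(\Sigma\Sigma')\big)\le e^{L/\ell}$$

for $0\le t\le c/\ell^2$. If $\Sigma$ is always diagonal, this holds for $0\le t\le c/\ell$.

Positivity is essential. A diagonal matrix of $n$ independent signs is sub-Gaussian, but its overlap with an independent copy is of order $\sqrt n$.

**Proposition 4.4 (Spread signals have small overlap).** If $L\ge1$, $\theta$ is $L$-spread and $\|\theta\|^2\le n$, then for $0\le\eta\le c/\ell^\beta$,

$$\mathbb E\exp\big(\eta\operatorname{Re}\langle\widetilde\theta,\widetilde\theta'\rangle\big)\le e^{L/(100\ell)}.$$

These three statements are proved in Appendices A.2–A.4.

### 4.2. Lower bound

**Theorem 4.5 (Lower bound for every family).** For every $n$ and every level-$\alpha$ test $\tau$, there are densities $p\le2$ and $q=1$ with

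$$nD^2(p-q)\ge\frac{c\,\Gamma_n}{\log^\beta n}\qquad\text{and}\qquad\mathbb P(\tau\le n)\le\frac12 .$$

Together with Theorem 3.4, this proves (1). The test may know both $n$ and $q$.

**Proof idea (full proof in Appendix A.5).** Scale the real part of $\widetilde\theta$ by $\sqrt{\eta/n}$ and add it to the uniform density. The random phases make this perturbation pointwise sub-Gaussian, so clipping it costs almost nothing. Proposition 4.4 bounds the second moment of the resulting mixture likelihood ratio.

### 4.3. Meta-theorem: aggregation for Gaussian detection

Observe $Y\sim N(\theta,I_m)$ and test $\theta=0$. Let $\Theta\subset\mathbb R^m$ be compact, and consider either of two settings.

1. **Sign-symmetric signals.** The set $\Theta$ is invariant under coordinate sign changes, and $\|\theta\|_2^2\le n$ on $\Theta$. Priors charge nonzero diagonal PSD matrices $A$, with scores $s_A$ as above.
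2. **Nonnegative signals.** The set $\Theta$ lies in $\mathbb R_+^m$, and $\|\theta\|_1\le n$ on $\Theta$. Priors charge unit vectors $z$, with scores $s_z(\theta)=\langle z,\theta\rangle_+^2$.

**Theorem 4.6 (Meta-theorem).** In either setting, let $L=\log(1/\alpha)$.

- If some prior catches every point of $\Theta$ at level $L$, then a level-$\alpha$ test has power at least $4/5$ throughout $C\Theta$.
- Otherwise, every level-$\alpha$ test has power at most $1/2$ at some point of $c\,\Theta/\sqrt{\log n}$.

Taking $\Theta=\{a\mathbf 1_S:S\in\mathcal C\}$ in the second setting locates the detection amplitude $a$ for an arbitrary set system $\mathcal C$, up to this factor. The proof is in Appendix A.6.

## 5. The Logarithm Is Needed

Take $M$ distinct nontrivial characters of a Boolean cube. Put $n=M^3$ and $r=\lfloor\sqrt M/\log M\rfloor$. For each $r$-subset of these characters, let $\mathcal K$ contain the kernel with eigenvalue $1/r$ on that subset.

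**Theorem 5.1 (Sharpness).** Fix $\alpha$ and $B=2$. For all sufficiently large $M$, this family satisfies

$$\Gamma_{2n}\ge\frac{\log M}{20}\qquad\text{and}\qquad n\,\varepsilon_{2n}^2\le33\log\log M .$$

Thus the factor $\log n$ in (1) cannot be replaced by $o(\log n/\log\log n)$. The better test thresholds the empirical Fourier coefficients before betting, and so pools many individually insignificant coefficients. The proof is in Appendix A.7.

## 6. Related Work

**Sequential kernel testing.** The mixture and its prior-mass analysis follow Sreedhar & Li (2026), who build on Robbins (1970) and Shekhar & Ramdas (2024). Our component bet combines a split-sample witness, as in Shekhar et al. (2022), with a symmetry-based payoff, as in Podkopaev et al. (2023). Ramdas (2026) mixes over kernels and norm budgets to obtain optimal first-order growth at fixed alternatives. Liu et al. (2026) calibrate a fixed finite collection of kernels with asymptotic anytime validity. These results do not determine the minimax cost of a general family.

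**Fixed-sample aggregation and minimax detection.** Aggregated quadratic tests are known to be optimal, or nearly so, over smoothness classes (Spokoiny, 1996; Fromont et al., 2013; Schrab et al., 2023). Baraud (2002) treats ellipsoids, $\ell_p$ bodies and sparse vectors, and Neykov (2023) treats quadratically convex orthosymmetric constraints. For those classes, their results are sharper than (1). Addario-Berry et al. (2010) analyze averaging and scanning for set systems, with matching lower bounds for particular structures. To our knowledge, no earlier result shows that aggregation is nearly optimal for arbitrary families in any of our three settings. Theorem 5.1 adapts the familiar transition at sparsity $\sqrt M$ (Baraud, 2002; Collier et al., 2017).

**Techniques.** Duality between fractional covers and spread measures comes from the study of thresholds (Talagrand, 2010; Frankston et al., 2021). We use the second-moment method of Ingster & Suslina (2003) and the unitary randomization of Marcus & Pisier (1981). The reweighting in the diagonal case of Lemma 4.3 resembles the conditioning argument of Raghavendra & Tan (2012). Using Talagrand's comparison theorem to transfer a Gaussian certificate to a sub-Gaussian vector is an idea also used by Diakonikolas et al. (2025).

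## 7. Discussion

For translation-invariant families, the best prior-mass bound describes the difficulty of two-sample testing up to a logarithmic factor. The prior must be allowed to use kernels that were not on the original list.

Three questions remain open. We do not know whether the exponent $3/2$ is necessary on nonabelian groups. We give no efficient algorithm for finding a nearly optimal prior. Finally, the proof does not cover non-invariant families, such as general deep kernels, because phase randomization no longer preserves their MMD.

## A. Deferred Proofs

### A.1. Proof of Theorem 3.4

**Betting on a good witness.** Condition on a witness $g\ne0$ with

$$\sqrt N\,\langle g,f\rangle\ge224B\sqrt u\,\|g\|.\tag{6}$$

Let $z_t$ be the argument of $\tanh$ in (3). Then $\sum z_t$ has mean at least $224Bu$ and variance at most $4Bu$, and $\mathbb E\sum z_t^2\le4Bu$. Also,

$$\log(1+\tanh z)=z-\log\cosh z\ge z-z^2/2 .$$

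By the inequalities of Chebyshev and Markov, with probability at least $0.98$ the final log-wealth is at least $224Bu-20\sqrt{Bu}-200Bu\ge4u$.

**Learning a good witness.** Let $\delta=\langle f,Af\rangle$, and suppose $N\delta\ge C_1T(A,u)$ with $C_1\ge2B$. Invariance gives $\|k_A(x,\cdot)\|=\|A\|_{\rm HS}$ for every $x$. Since $\|Af\|^2\le\|A\|_{\rm op}\delta$, we obtain

$$
\mathbb E\langle g,f\rangle=\delta,\qquad
\operatorname{Var}\langle g,f\rangle\le\frac{2B\delta^2}{C_1},\qquad
\mathbb E\|g\|^2\le\|A\|_{\rm op}\delta+\frac{2\|A\|_{\rm HS}^2}{N}\le\frac{3N\delta^2}{C_1u}.
$$

For $C_1$ large enough in terms of $B$, (6) therefore holds with probability at least $0.98$. Hence

$$N\langle f,Af\rangle\ge C_1T(A,u)\quad\Longrightarrow\quad\mathbb P\big(W_{2N}^{A,N,u}\ge e^{4u}\big)\ge0.9.\tag{7}$$

**Mixing.** Choose $N=2^i$ with $2N\le n<4N$, and put $\theta=\sqrt{N/(2C_1)}\,f$. Since $\|f\|^2\le2B$, we have $\|\theta\|^2\le N$. If $nD^2(f)\ge16C_1\Gamma_n$, then $D^2(\theta)>2\Gamma_N(L_{2N})$. So $\pi_i$ catches $\theta$ with some $x\ge L_{2N}$.

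Let $u=\lceil x\rceil\le2x$. A set of kernels of prior mass at least $e^{-u}$ satisfies the hypothesis of (7). By Markov's inequality, with probability at least $4/5$, at least half the mass of that set reaches wealth $e^{4u}$. On this event,

$$W_{2N}\ge(i+2)^{-2}\,2^{-u-1}e^{3u}\ge(i+2)^{-2}e^{u}\ge1/\alpha.\qquad∎$$

### A.2. Proof of Lemma 4.2

Write $\Gamma=\Gamma_n(L)$. The members of $\mathcal K$ are compact operators and $\mathcal K$ is precompact. So there is a band, with projector $\Pi$, such that $A(I-\Pi)$ has norm at most $\Gamma/(4n)$ on $H$ for every $A\in\mathcal K$. The set

$$\Theta=\{\theta\in\Pi H:\ \|\theta\|^2\le n,\ D^2(\theta)\ge\Gamma/2\}$$

is compact.

Let $\pi$ be a prior on kernels supported on this band. It fails to catch some vector of squared norm at most $n$ with $D^2>3\Gamma/4$. The projection $\theta$ of that vector lies in $\Theta$ and has the same scores. Integrating the tail of the score gives

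$$\int e^{s_A(\theta)/2}\,d\pi(A)\le e^{L/2}+\int_L^\infty\tfrac12e^{x/2}e^{-x}\,dx\le2e^{L/2}.$$

The payoff $\iint e^{s_A(\theta)/2}\,d\pi\,d\nu$ is affine in both measures. It is continuous in $\nu$, which ranges over the compact convex set of laws on $\Theta$. By the minimax theorem, one law $\nu$ satisfies $\mathbb E_\nu e^{s_A(\theta)/2}\le2e^{L/2}$ for all kernels $A$ on the band. Since $L\ge1$, Markov's inequality gives

$$\nu\big(s_A(\theta)>3(L+y)\big)\le e^{-y}.\tag{8}$$

Because $T(A,3x)\le3T(A,x)$, the vector $\theta/\sqrt3$ satisfies (4) for all real kernels. For a complex PSD block operator, take the real part of its kernel. This preserves positivity and the quadratic form on real functions, and increases neither norm. Thus (4) holds in general. ∎

### A.3. Proof of Lemma 4.3

Let $M_k=\mathbb E[\operatorname{tr}(\Sigma\Sigma')^k]$, where the power applies to the trace. Then $M_k\le n^{2k}$, and we may assume $M_k>0$. We will prove

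$$M_{k+1}\le C\Lambda\,M_k\Big(L+1+\log\frac{n^{2k}}{M_k}\Big),\tag{9}$$

with $\Lambda=1$ in the diagonal case and $\Lambda=\ell$ in general.

**Why (9) suffices.** Take $C\ge1$ and put $b_k=\prod_{i<k}C\Lambda(L+1+2i\ell)\ge1$. The right side of (9) increases with $M_k$ on $(0,n^{2k}]$. If $M_k\le b_k$, evaluating it at $\min(b_k,n^{2k})\ge1$ gives $M_{k+1}\le b_{k+1}$. Therefore, for $t\le1/(4C\Lambda\ell)$,

$$\sum_k\frac{t^kM_k}{k!}\le(1-2C\Lambda\ell t)^{-(L+1)/(2\ell)}\le e^{L/\ell}.$$

We use the following observation twice. If $\mathbb P(\xi>y)\le e^{-y}$ for all $y\ge0$, and a probability measure $\mu$ has density at most $e^\kappa$ with respect to $\mathbb P$, then $\mu(\xi>\kappa+y)\le e^{-y}$. Hence

$$\mathbb E_\mu\xi\le\kappa+1.\tag{10}$$

**Diagonal case.** Write $\Sigma=\operatorname{diag}(v)$. For a $k$-tuple $J$ of coordinates, put $v_J=\prod_{j\in J}v_j$ and $m_J=\mathbb Ev_J$. Then $M_k=\sum_Jm_J^2$ and $\sum_Jm_J\le n^k$.

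For $m_J>0$, let $\mu_J$ have density $v_J/m_J\le n^k/m_J$. Apply (10) to $\xi=\langle z,v\rangle_+^2-L$, with $z$ a unit vector in the direction of $\mathbb E_{\mu_J}v$. This gives

$$M_{k+1}=\sum_Jm_J^2\,\|\mathbb E_{\mu_J}v\|^2\le\sum_Jm_J^2\Big(L+1+\log\frac{n^k}{m_J}\Big).$$

Jensen's inequality with weights $m_J^2/M_k$ gives (9).

**A matrix deviation bound.** For the general case, let $\sigma=(\sigma_a)$ be the coordinates of $\Sigma$ in an orthonormal basis of Hermitian matrices. We use two published results, in which $G$ is a standard Gaussian vector.

- *Sub-Gaussian comparison* (Talagrand, 2014, Chapter 2). Suppose $\mathbb P(|\langle z,\xi\rangle|>t)\le2e^{-t^2}$ for all unit $z$ and $t\ge0$. For bounded $\mathcal T\ni0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in\mathcal T}\langle z,\xi\rangle\le C\Big(\mathbb E\sup_{z\in\mathcal T}\langle z,G\rangle+u\sup_{z\in\mathcal T}\|z\|\Big).$$
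- *Matrix Gaussian series* (Tropp, 2012). For fixed Hermitian matrices,
$$\mathbb E\operatorname{tr}\exp\Big(Z+\sum_aG_aY_a\Big)\le\operatorname{tr}\exp\Big(Z+\tfrac12\sum_aY_a^2\Big).$$

Let $Y_a$ be Hermitian $N\times N$ matrices, and let $S=\sum_aY_a^2$, $s>0$ and $y\ge0$. We claim that, with probability at least $1-e^{-y}$,

$$\sum_a\sigma_aY_a\preceq C_2\Big(sS+\frac xs I\Big),\qquad x=L+\log(2N)+y,\tag{11}$$

where $C_2$ is universal. To prove this, take

$$\mathcal T=\big\{(\operatorname{tr}\omega Y_a)_a:\ \omega\succeq0,\ \operatorname{tr}\omega\le1,\ \operatorname{tr}\omega S\le x/s^2\big\}.$$

Its radius is at most $\sqrt x/s$, by Cauchy–Schwarz. The Gaussian series bound and Jensen's inequality give

$$\mathbb E\Big[\lambda_{\max}\Big(s\sum_aG_aY_a-\frac{s^2}2S\Big)\Big]_+\le\log(1+N)\le x,$$

so the Gaussian width of $\mathcal T$ is at most $3x/(2s)$.

Let $\xi$ equal $\sigma$ with probability $e^{-L}$, independently, and zero otherwise. By (5), $\xi$ satisfies the hypothesis of the comparison theorem. Taking $u^2=x$ shows that $\sup_{\mathcal T}\langle z,\sigma\rangle\le C_2x/s$, except with probability $2e^{L-x}\le e^{-y}$. For a unit vector $\psi$, apply this to $\omega=\min\{1,x/(s^2\psi^*S\psi)\}\,\psi\psi^*$. This yields (11).

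**General case: spectral blocks.** Let $R=\Sigma^{\otimes k}$ and $\rho=\mathbb ER$. Then $M_k=\operatorname{tr}\rho^2$, $\operatorname{tr}R\le n^k$, and $R$ is almost surely supported on the range of $\rho$. For $i\ge0$, put $\lambda_i=n^k2^{-i}$ and let $P_i$ be the spectral projector of $\rho$ for $(\lambda_i/2,\lambda_i]$. Write

$$m_i=\operatorname{tr}(P_i\rho^2),\qquad x_{ij}=\sum_a\big\|P_i\,\mathbb E[\sigma_aR]\,P_j\big\|_F^2 .$$

Then $M_k=\sum_im_i$ and $M_{k+1}=\sum_{i,j}x_{ij}$.

*Diagonal blocks.* Suppose $P_i\ne0$. On its range, put $F=P_iRP_i$ and $Y_a=\mathbb E[\sigma_aF]$. The dimension $N$ of this range and the weight $w=\mathbb E\operatorname{tr}F$ satisfy

$$N\le2^{i+1},\qquad n^k/w\le2^{i+1},\qquad\lambda_iw\le2m_i .$$

We also have $\mathbb EF\preceq\lambda_iI$ and

$$x_{ii}=\operatorname{tr}S=\mathbb E\operatorname{tr}\Big(F\sum_a\sigma_aY_a\Big).$$

Let $\xi$ be the smallest $y\ge0$ for which (11) holds. Apply (10) with the density $\operatorname{tr}F/w$ to get

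$$x_{ii}\le C_2s\lambda_ix_{ii}+\frac{C_2w}{s}\Big(L+\log(2N)+1+\log\frac{n^k}{w}\Big).$$

The choice $s=1/(2C_2\lambda_i)$ gives $x_{ii}\le Cm_i(L+i+1)$. Jensen's inequality over the eigenvalues of $\rho$, as in the diagonal case, now gives

$$\sum_ix_{ii}\le CM_k\Big(L+1+\log\frac{n^{2k}}{M_k}\Big).\tag{12}$$

*Nearby blocks.* The numbers $x_{ij}$ are the squared Frobenius norms of the blocks of the PSD matrix $\mathbb E[R\otimes\Sigma]$. Write that matrix as $Z^*Z$, with column blocks $Z_i$. Then

$$x_{ij}=\operatorname{tr}(Z_iZ_i^*Z_jZ_j^*)\le\sqrt{x_{ii}x_{jj}}.$$

With $h=\lceil2\log_2n\rceil$, the pairs with $|i-j|\le h$ therefore contribute at most $(2h+1)\sum_ix_{ii}$.

*Distant blocks.* For unit vectors $u$ and $v$ in the ranges of $P_i$ and $P_j$, Cauchy–Schwarz gives

$$|\mathbb E\,\sigma_av^*Ru|^2\le\lambda_j\,\mathbb E[\sigma_a^2u^*Ru].$$

Maximize over $v$, then sum over $a$ and over an orthonormal basis of vectors $u$. Since $\|\sigma\|\le n$,

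$$x_{ij}\le n^2\lambda_j\operatorname{tr}(P_i\rho)\le2n^22^{i-j}m_i .$$

Using this for $j>i+h$, and the symmetry of $x_{ij}$, the remaining pairs contribute at most $4M_k$. Together with (12), this proves (9). ∎

### A.4. Proof of Proposition 4.4

**Haar averages.** For a Haar unitary $U$ of size $d$,

$$\mathbb E\exp(\operatorname{Re}\operatorname{tr}ZU)\le\exp\big(\|Z\|_F^2/(2d)\big).\tag{13}$$

To see this, write a standard complex Gaussian matrix in polar form $G=U|G|$, with independent factors. We have $\mathbb E\operatorname{tr}|G|^2=d^2$ and $\mathbb E\operatorname{tr}|G|^4=2d^3$. Invariance and Hölder's inequality give $\mathbb E|G|=\gamma I$ with $\gamma^2\ge d/2$. Since $U=\mathbb E[G\mid U]/\gamma$, Jensen's inequality gives (13).

**Splitting the signal.** Put $a=\log(100n)$ and $b=8a$. Split each block as $\theta_j=\theta_j^0+\theta_j^1$, where $\theta_j^1$ contains the singular components whose squared singular values exceed $bd_j$. Put $V_j^e=\theta_j^e(\theta_j^e)^*$ and

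$$O_{ee'}=\operatorname{Re}\langle\widetilde\theta^{e},\widetilde\theta'^{\,e'}\rangle .$$

For independent bounded random vectors in a real Hilbert space,

$$\mathbb Ee^{\lambda\langle\xi,\zeta\rangle}=\sum_k\frac{\lambda^k}{k!}\big\langle\mathbb E\xi^{\otimes k},\mathbb E\zeta^{\otimes k}\big\rangle.\tag{14}$$

For $\lambda\ge0$, Cauchy–Schwarz in (14) bounds the exponential moments of $O_{01}$ and $O_{10}$ by the geometric mean of those of $O_{00}$ and $O_{11}$. Hölder's inequality then gives

$$\mathbb Ee^{\eta\operatorname{Re}\langle\widetilde\theta,\widetilde\theta'\rangle}\le\big(\mathbb Ee^{4\eta O_{00}}\;\mathbb Ee^{4\eta O_{11}}\big)^{1/2}.\tag{15}$$

**Small components.** Let $\Sigma=\bigoplus_jV_j^0/(3\sqrt{bd_j})$. Its trace is at most $n$, and it is diagonal when the group is abelian. We check (5).

Given $Z$, take its diagonal blocks $Z_j$ and put $A_j=(Z_j)_+/\sqrt{d_j}$, so that $\|A\|_{\rm HS}\le1$. Set $x=L+y$, and split $A$ spectrally at $\sqrt{b/x}$. The upper part always satisfies

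$$\sum_j\operatorname{tr}(A_j^{\rm hi}V_j^0)\le b\sum_jd_j\operatorname{tr}A_j^{\rm hi}\le\sqrt{bx}.$$

By (4), with probability at least $1-e^{-y}$, the lower part contributes at most $T(A^{\rm lo},x)\le2\sqrt{bx}$. This proves (5).

Now (13) and Lemma 4.3 give

$$\mathbb Ee^{4\eta O_{00}}\le\mathbb E\exp\big(72\,b\,\eta^2\operatorname{tr}(\Sigma\Sigma')\big)\le e^{L/\ell}$$

for $\eta\le c/\ell^\beta$, because $b\le C\ell$.

**Large components.** Fix a set $J$ of at most $n$ blocks, and let $E_J=\sum_{j\in J}\operatorname{tr}V_j^1$. We claim that

$$\mathbb P\big(E_J>3(L+y)\big)\le e^{-y}.\tag{16}$$

For each $j\in J$, fix a $1/2$-net of the unit sphere of $\mathbb C^{d_j}$ with at most $25^{d_j}$ points. Consider all nonempty finite lists of pairs consisting of a block in $J$ and one of its net points. The weight $w$ of a list is the sum of the dimensions $d_j$ of its entries. Then

$$\sum_{\text{lists}}e^{-aw}\le\sum_{r\ge1}\Big(\sum_{j\in J}(25e^{-a})^{d_j}\Big)^r\le\sum_{r\ge1}4^{-r}<1.$$

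Let $\Pi$ be the block operator projecting, in each block, onto the span of the listed points. It has $\|\Pi\|_{\rm HS}^2\le w$ and $\|\Pi\|_{\rm op}=1$. Apply (4) with $y+aw$ in place of $y$, and take a union bound. With probability at least $1-e^{-y}$, every list satisfies

$$\langle\theta,\Pi\theta\rangle\le\tfrac12w+\tfrac32(L+y+aw)\le2aw+\tfrac32(L+y).$$

If $E_J>0$, form the list of net points nearest to the eigenvectors of the matrices $V_j^1$, $j\in J$, that have nonzero eigenvalue. Each such eigenvector retains at least $3/4$ of its squared norm under $\Pi$. Thus $\langle\theta,\Pi\theta\rangle\ge\frac34E_J$, while $w\le E_J/b$. Since $b=8a$, we obtain (16).

Let $J(\theta)$ be the set of blocks in which $\theta^1_j\ne0$. It has at most $n$ elements, and

$$O_{11}\le\tfrac12\big(E_{J(\theta')}(\theta)+E_{J(\theta)}(\theta')\big).$$

Cauchy–Schwarz and (16) give $\mathbb Ee^{O_{11}/6}\le2e^{L/2}$. By Jensen's inequality, $\mathbb Ee^{4\eta O_{11}}\le e^{L/\ell}$ for $\eta\le c/\ell$.

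So (15) is at most $e^{L/\ell}$. Dividing the constant $c$ by $100$ and applying Jensen's inequality once more completes the proof. ∎

### A.5. Proof of Theorem 4.5

Take $\theta$ from Lemma 4.2 with $L=L_n$. Set $\eta=c/\ell^\beta$ with $c$ sufficiently small, and put

$$h=\operatorname{Re}\widetilde\theta,\qquad f_0=\sqrt{\eta/n}\;h .$$

**Separation.** Given $\theta$, choose $A\in\mathcal K$ with $\langle\theta,A\theta\rangle\ge\Gamma_n/8$. Multiplying all the $U_j$ by a common uniform phase $e^{i\phi}$ preserves their law. As a function of $(\cos\phi,\sin\phi)$, the quantity $\langle h,Ah\rangle$ is a PSD quadratic form with trace $\langle\theta,A\theta\rangle$. Since $\mathbb P(|\cos\phi|<0.1)<0.07$, we have $D(h)\ge\sqrt{\Gamma_n}/40$ with probability at least $0.93$.

**Clipping.** By (13), $\mathbb Ee^{\lambda f_0(x)}\le e^{\lambda^2\eta/2}$ for every $x$. Clip $f_0$ to $[-1/2,1/2]$ and subtract the mean. The result $f$ lies in $H$ and satisfies $|f|\le1$. Centering is an orthogonal projection that fixes $f_0$, so

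$$\mathbb E\|f-f_0\|^2\le\sup_x\mathbb E\big(|f_0(x)|-\tfrac12\big)_+^2\le4\eta e^{-1/(8\eta)}.$$

For $c$ small enough, $\|f-f_0\|\le\sqrt\eta/(100n)$ with probability at least $0.99$.

Let $\mathcal E$ be the intersection of these two events, so that $\mathbb P(\mathcal E)\ge0.92$. On $\mathcal E$, inequality (2) gives $D(f)\ge\sqrt{\eta\Gamma_n/n}/80$. Thus $p=1+f$ and $q=1$ have the required separation.

**Indistinguishability.** Draw $f$ conditionally on $\mathcal E$. Let $\mathcal L$ be the likelihood ratio of the resulting mixture for $n$ pairs, relative to $p=q=1$. If two draws both lie in $\mathcal E$, then $n\langle f,f'\rangle\le\eta\langle h,h'\rangle+0.03$.

Taking real parts is an orthogonal projection. By (14), it cannot increase the exponential moment of the overlap. Proposition 4.4 and the bound $L_n/\ell\le\log(1/\alpha)+2$ therefore give

$$
\mathbb E_0\mathcal L^2=\mathbb E\big[(1+\langle f,f'\rangle)^n\,\big|\,\mathcal E,\mathcal E'\big]
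\le0.92^{-2}e^{0.03}e^{L_n/(100\ell)}\le1.5\,\alpha^{-0.01}.
$$

By Cauchy–Schwarz, the average probability of rejection by time $n$ is at most $\sqrt{1.5\,\alpha^{0.99}}<1/2$. ∎

### A.6. Proof of Theorem 4.6

**Upper bound.** For integers $u\ge1$, use the following statistics in the two settings:

$$e^{4u}\,\mathbf 1\{Y^\top AY-\operatorname{tr}A\ge2T(A,4u)\},\qquad e^{4u}\,\mathbf 1\{\langle z,Y\rangle\ge\sqrt{8u}\}.$$

Each has null expectation at most one. For the first, this is the bound $\mathbb P_0(Y^\top AY-\operatorname{tr}A\ge2T(A,x))\le e^{-x}$ of Laurent & Massart (2000).

If $\theta$ has score at least $u/2$, Chebyshev's inequality shows that the corresponding statistic equals $e^{4u}$ with probability at least $0.9$ under mean $C\theta$. Average over the prior, and over $u$ with weights $2^{-u}$. Reject at $1/\alpha$. The mixing step of Appendix A.1 gives power at least $4/5$.

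**Lower bound.** If no prior catches all of $\Theta$, the minimax argument of Appendix A.2 gives a law on $\Theta$ satisfying (8).

In the first setting, randomize the coordinate signs. The proof of Proposition 4.4 applies to $\theta/\sqrt3$, because signs satisfy (13) with $d=1$. In the second setting, apply Lemma 4.3 to $\Sigma=\operatorname{diag}(\theta)/\sqrt3$, followed by Jensen's inequality.

Either way, we obtain a law on $\Theta$ with $\mathbb Ee^{\eta\langle\theta,\theta'\rangle}\le\alpha^{-0.01}$ for $\eta=c/\ell$. The left side is the second moment of the likelihood ratio for the mixture of $N(\sqrt\eta\,\theta,I_m)$. Conclude by Cauchy–Schwarz as above. ∎

### A.7. Proof of Theorem 5.1

Denote the characters by $\chi_1,\dots,\chi_M$.

**Every prior misses a signal.** Let $S$ be a uniform $r$-subset, and put $\theta=a\sum_{j\in S}\chi_j$ with $a^2=(\log M)/20$. Then $D^2(\theta)=a^2$ and $\|\theta\|^2\le n$.

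Fix a kernel $A$, with eigenvalues $w_j$ on these characters, and fix $x\ge1$. The numbers $y_j=4xa^2w_j/T(A,x)$ satisfy $0\le y_j\le4a^2$ and $\|y\|_2\le4a^2\sqrt x$. Sampling without replacement has no larger exponential moments than sampling with replacement (Hoeffding, 1963). Using $e^y-1\le y+y^2e^y/2$, we obtain, for large $M$,

$$
\mathbb P(s_A(\theta)\ge x)\le\exp\Big(-4x+\frac rM\big(4a^2\sqrt{Mx}+8a^4xM^{1/5}\big)\Big)\le e^{-3x}.
$$

Hence $\mathbb E[e^{2s_A}\mathbf 1\{s_A\ge1\}]\le3/e<e$ for every $A$. On the other hand, a prior that catches $\theta$ has $\int e^{2s_A(\theta)}\mathbf 1\{s_A(\theta)\ge1\}\,d\pi\ge e$. No prior catches all these signals, so $\Gamma_{2n}\ge a^2$.

**A better test.** Let $\theta_j=\sqrt n\langle f,\chi_j\rangle$, and suppose $nD^2(f)\ge33\log\log M$. Then $\theta_j^2$ averages at least $33\log\log M$ over some $r$ coordinates. Average two bets of the form (3), with $N=n$ and $u=\lceil\log(2/\alpha)\rceil$.

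The first bet uses the projector onto all $M$ characters. By (7), it suffices unless $\|\theta\|^2\le C_\alpha\sqrt M$. Assume this inequality from now on.

The second bet uses the witness $\sum_jg_j\chi_j$, where

$$
g_j=\operatorname{sign}(Z_j)(|Z_j|-b)_+,\qquad
Z_j=\frac1{\sqrt n}\sum_{t\le n}\big(\chi_j(X_t)-\chi_j(Y_t)\big),\qquad b^2=32\log\log M .
$$

The noise $Z-\theta$ has covariance at most $4I$. Zhai (2018) proves that a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^M$, each of norm at most $R$, is within $W_2$ distance $5\sqrt M R(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. Here $R\le4\sqrt M$ and $n=M^3$, so this distance tends to zero. Thresholding is $1$-Lipschitz. Replacing the noise by that Gaussian therefore changes $\|g\|$ by $o_{\mathbb P}(1)$ and $\langle g,\theta\rangle$ by $o_{\mathbb P}(M^{1/4})$, both negligible below.

With Gaussian noise, $\mathbb Eg_j$ has the sign of $\theta_j$ and magnitude at least $|\theta_j|-b$. Thus

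$$\theta_j\,\mathbb Eg_j\ge\max\{0,(\theta_j^2-b^2)/2\},$$

and $\mathbb E\langle g,\theta\rangle\ge r$ for large $M$. The Gaussian Poincaré inequality gives $\operatorname{Var}\langle g,\theta\rangle\le4\|\theta\|^2=o(r^2)$. Finally,

$$\mathbb E\|g\|^2\le2\|\theta\|^2+CMe^{-b^2/8}=O_\alpha(M/\log^4M)=o(r^2).$$

So $\langle g,\theta\rangle/\|g\|\to\infty$ in probability, uniformly over these alternatives. Condition (6) holds with probability tending to one. For large $M$, the test rejects by time $2n$ with probability at least $3/4$. ∎
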